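# Failure and repair of global convergence for an accelerated conjugate gradient method for Z-eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Yang, Li and Jiang asserted that their accelerated conjugate gradient (ACG) method for Z-eigenvalues converges globally for all strong Wolfe parameters $0<\rho<\sigma<1$. We show that this theorem is false as stated. Suppose that $2\rho+\sqrt{1/2+2\sigma^2}<2$, as in their experiments. For every order $m\ge3$ and dimension $n\ge2$, we give a symmetric tensor on which admissible stepsizes lead the method to a noncritical point. We then give a short, self-contained proof of convergence for all $m\ge2$ and $0<\rho<\sigma<1$, once the lower bound $1/2+2\sigma^2$ on the accelerated parameter is replaced by $(1+\sigma)^2$. This constant is the smallest possible when $\sigma\le1-2\rho$. The same proof covers the unmodified method when $\sigma\ge1/2$ and every step ends at a point of nonpositive slope.

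**Keywords:** symmetric tensors; Z-eigenvalues; conjugate gradient; global convergence; counterexample

**Mathematics Subject Classification:** 15A18, 15A69, 90C30

## 1. Introduction

Eigenvalues of higher order tensors were introduced by Lim [1] and Qi [2]. Kolda and Mayo [3] computed Z-eigenvalues by a shifted power method. Han [4] used unconstrained variational principles for tensors of even order, following Auchmuty's work on matrices [5]. Cao, Yang, Li and Jiang [6] applied their ACG method to an objective of this kind. Their main result [6, Theorem 4] states that $\liminf_k\|g_k\|=0$ under the strong Wolfe line search, where $g_k$ is the gradient at the $k$th iterate.

The work closest to ours is that of Dai and Yuan. They proved that the method now called DY converges under the Wolfe conditions [7]. In [8] they extended this to methods whose parameter, divided by the DY parameter, lies in an interval containing $[0,1]$, and they gave a quadratic example of failure outside that interval. They also showed that exponentially growing directions can lead the conjugate descent method to a noncritical point [9]; see the survey [10]. More recently, Diao [11] constructed smooth counterexamples for BFGS and Hestenes–Stiefel methods. Lucambio Pérez and Prudente [12] did so for the Fletcher–Reeves and DY methods in vector optimization.

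We do not prove [6, Theorem 4] at its stated strength, because it is false. Our results are the following.

- **Failure.** If $2\rho+\sqrt{1/2+2\sigma^2}<2$, then for all $m\ge3$ and $n\ge2$ the ACG method can converge to a noncritical point, from an open set of starting points. For $\sigma<1/2$ this happens even with exact line searches (Theorem 2 and Corollary 2).
- **Repair.** Raising the lower bound on the accelerated parameter to $(1+\sigma)^2$ restores the claimed conclusion for every symmetric tensor of order $m\ge2$, every shift $t\ge0$ and all strong Wolfe steps. If $\sigma\ge1/2$, one may instead keep the method and require nonpositive slope at the end of each step (Theorem 1 and Corollary 1).
- **Sharpness.** If $\sigma\le1-2\rho$, no smaller positive constant can replace $(1+\sigma)^2$ (Corollary 2).

The convergence proof consists of one orthogonal decomposition and the divergence of the harmonic series. It uses no lemma from [6] and no upper bound on the parameters of the method. Its idea comes from [7,8], and the growth mechanism in the counterexample is that of [8,9]. What we add is the reduction of ACG to this setting, and a tensor objective on which ACG's own parameter rule triggers the growth.

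Section 2 fixes the optimization problem. Section 3 contains the algorithm and the convergence proof, and Section 4 the counterexample.

## 2. The unconstrained problem for Z-eigenvalues

Let $m\ge2$, and let $\mathbb S^{[m,n]}$ be the set of real symmetric tensors of order $m$ and dimension $n$. For $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb S^{[m,n]}$, write
$$\mathcal Ax^m=\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad \mathcal Ax^{m-1}=\tfrac1m\nabla(\mathcal Ax^m).$$
Every real form of degree $m$ equals $\mathcal Ax^m$ for a unique such tensor. All norms are Euclidean.

**Definition 1.** [2] A real number $\lambda$ is a Z-eigenvalue of $\mathcal A$, with Z-eigenvector $w$, if $\mathcal Aw^{m-1}=\lambda w$ and $\|w\|=1$.

The two problems solved in [6] are the cases $t=0$ and $t>0$ of
$$\min_{x\in\mathbb R^n}\ f(x)=\frac1{2m}\|x\|^{2m}-\frac1m\mathcal Ax^m-\frac t2\|x\|^2. \tag{2.1}$$
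Put $g=\nabla f$ and $G=\nabla^2f$. For $\tau>0$ and $\|w\|=1$, the equation $g(\tau w)=0$ reads $\mathcal Aw^{m-1}=(\tau^m-t\tau^{2-m})w$. Thus a nonzero critical point, once normalized, is a Z-eigenvector.

The term of degree $2m$ dominates in (2.1). Hence $f$ has a minimum value $f_{\min}$, and each level set $\Omega=\{x:f(x)\le f(x_0)\}$ is compact. The polynomial map $g$ has a Lipschitz constant $L>0$ on a ball containing $\Omega$.

## 3. The accelerated conjugate gradient algorithm and its convergence

Write $g_k=g(x_k)$, $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. The iteration of [6] is
$$x_{k+1}=x_k+s_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\frac{\|g_{k+1}\|^2\,s_k^{\mathrm T}y_k}{(g_k^{\mathrm T}s_k)^2}\,s_k. \tag{3.1}$$
For fixed $0<\rho<\sigma<1$, the stepsize $\alpha_k>0$ satisfies the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\,g_k^{\mathrm T}s_k,\qquad |g_{k+1}^{\mathrm T}d_k|\le-\sigma g_k^{\mathrm T}d_k. \tag{3.2}$$
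Such a step exists whenever $d_k$ is a descent direction, that is, $g_k^{\mathrm T}d_k<0$. Indeed, $f$ is bounded below, so the slope $g(x_k+\alpha d_k)^{\mathrm T}d_k$ reaches $\sigma g_k^{\mathrm T}d_k$ at some first $\alpha>0$. This $\alpha$ satisfies (3.2).

Following [7], we normalize each descent direction by its slope:
$$u_k=\frac{d_k}{-g_k^{\mathrm T}d_k},\qquad r_k=g_{k+1}^{\mathrm T}u_k.$$
Then
$$s_k=(-g_k^{\mathrm T}s_k)\,u_k,\qquad y_k^{\mathrm T}u_k=1+r_k, \tag{3.3}$$
and the second condition in (3.2) says that $|r_k|\le\sigma$. We call a step *exact* if $r_k=0$.

**Lemma 1.** Let $d_k$ be a descent direction, let (3.2) hold, and suppose that $g_{k+1}\ne0$ and $\theta_{k+1}>r_k(1+r_k)$. Then $d_{k+1}$ is a descent direction, and
$$u_{k+1}=q_k\left(u_k-r_k\frac{g_{k+1}}{\|g_{k+1}\|^2}\right)-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad q_k=\frac{1+r_k}{\theta_{k+1}-r_k(1+r_k)}>0. \tag{3.4}$$

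*Proof.* By (3.1) and (3.3),
$$d_{k+1}=-\theta_{k+1}g_{k+1}+(1+r_k)\|g_{k+1}\|^2u_k.$$
Hence
$$-g_{k+1}^{\mathrm T}d_{k+1}=\bigl(\theta_{k+1}-r_k(1+r_k)\bigr)\|g_{k+1}\|^2>0.$$
Dividing the first identity by the second gives (3.4). □

We now state the algorithm, leaving its lower bound $\mu>0$ free.

**Algorithm ACG($\mu$)**

*Step 0:* Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

*Step 1:* If $g_k=0$, stop. Otherwise choose $\alpha_k$ satisfying (3.2), and put $x_{k+1}=x_k+s_k$.

*Step 2:* Put $\theta_{k+1}=\max\{\tilde\theta_{k+1},\mu\}$, where
$$\tilde\theta_{k+1}=\frac{(1+r_k)^2\|g_{k+1}\|^2+s_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}g_{k+1}}. \tag{3.5}$$
If the denominator vanishes, put $\theta_{k+1}=\mu$.

*Step 3:* Compute $d_{k+1}$ from (3.1), increase $k$ by one, and return to Step 1.

By (3.3), formula (3.5) is [6, (3.7)]. The method of [6], with stopping tolerance zero, is therefore ACG($\mu_0$), where
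$$\mu_0=\tfrac12+2\sigma^2.$$
It is well defined by Lemma 1, since $\mu_0-r(1+r)\ge\frac14+(\sigma-\frac12)^2$ for $|r|\le\sigma$.

**Theorem 1.** Apply (3.1)–(3.2) to problem (2.1), with $m\ge2$, $t\ge0$ and any parameters satisfying
$$\theta_{k+1}\ge(1+r_k)^2\quad\text{for all }k. \tag{3.6}$$
Then either some $g_k$ vanishes, or $\liminf_{k\to\infty}\|g_k\|=0$. In the latter case, for every $K\ge0$,
$$\min_{0\le k\le K}\|g_k\|^2\le\frac{L\,(f(x_0)-f_{\min})}{\rho(1-\sigma)\ln(K+2)}. \tag{3.7}$$

*Proof.* Suppose that no $g_k$ vanishes, and put $\gamma=\min_{k\le K}\|g_k\|$. By (3.6) and induction, Lemma 1 applies at every step, with $q_k\le1$. The bracket in (3.4) is the orthogonal projection of $u_k$ onto $g_{k+1}^\perp$. Pythagoras' theorem therefore gives
$$\|u_{k+1}\|^2\le\|u_k\|^2+\|g_{k+1}\|^{-2}.$$
Since $\|u_0\|=\|g_0\|^{-1}$, we get $\|u_k\|^2\le(k+1)/\gamma^2$ for $k\le K$.

All iterates lie in $\Omega$, so (3.3) and (3.2) give
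$$1-\sigma\le y_k^{\mathrm T}u_k\le L\|s_k\|\|u_k\|=L(-g_k^{\mathrm T}s_k)\|u_k\|^2\le\frac{L(k+1)}{\rho\gamma^2}\bigl(f(x_k)-f(x_{k+1})\bigr).$$
Divide by $k+1$ and sum over $0\le k\le K$. Since $\sum_{k=0}^K\frac1{k+1}\ge\ln(K+2)$, this proves (3.7). Now let $K\to\infty$. □

**Corollary 1.** The conclusions of Theorem 1 hold in each of the following cases.

(i) The algorithm is ACG($\mu$) with $\mu\ge(1+\sigma)^2$, and the steps are arbitrary strong Wolfe steps.

(ii) The algorithm is the unmodified ACG($\mu_0$) with $\sigma\ge1/2$, and every step also satisfies $g_{k+1}^{\mathrm T}d_k\le0$.

*Proof.* In case (i), $(1+r_k)^2\le(1+\sigma)^2\le\mu$. In case (ii), $(1+r_k)^2\le1\le\mu_0$. □

Steps as in (ii) always exist: the step described after (3.2) is one.

**Remark 1.** Put $\theta_0=1$. The directions $d_k/\theta_k$ form an ordinary conjugate gradient iteration whose parameter is $(1+r_k)^2/\theta_{k+1}$ times the DY parameter $\|g_{k+1}\|^2/(y_k^{\mathrm T}d_k/\theta_k)$. Condition (3.6) says that this factor is at most one. With this observation, the qualitative part of Theorem 1 also follows from [8]. Our proof is a projection form of the argument in [7,8], and its last display contains Zoutendijk's estimate [13].

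## 4. A counterexample

When (3.6) fails, we have $q_k>1$. The vectors $u_k$ may then grow geometrically while the steps shrink geometrically. To exploit this, fix $r$ with
$$0\le r\le\sigma,\qquad r<1-2\rho,\qquad r(1+r)<\mu<(1+r)^2. \tag{4.1}$$
Write $w_k=d_k/\|d_k\|$.

**Lemma 2.** Assume (4.1). Let a point $z$ and a unit vector $v$ satisfy
$$g(z)^{\mathrm T}v=0,\qquad v^{\mathrm T}G(z)v>0,\qquad g(z)^{\mathrm T}G(z)v<0, \tag{4.2}$$
and let $U$ be a neighbourhood of $z$. Then $(z,v)$ has an open neighbourhood $V$ with the following property.

If $d_1$ is a descent direction and $(x_1,w_1)\in V$, then ACG($\mu$) can be continued forever with strong Wolfe steps such that $r_k=r$, $x_k\in U$ and $y_k^{\mathrm T}g_{k+1}<0$ for all $k\ge1$. Moreover, $x_k$ converges and $g_k^{\mathrm T}w_k\to0$.

*Proof.* Consider one step from $x$ along a unit descent direction $w$, and mark the new quantities with $+$. Put $c=-g(x)^{\mathrm T}w>0$ and $h=v^{\mathrm T}G(z)v$. The symbols $o$ and $O$ refer to the limit $(x,w)\to(z,v)$, in which $c\to0$. Note that $g(z)\ne0$ by (4.2).

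*The stepsize.* The function $\psi(\tau)=f(x+\tau w)$ has $\psi'(0)=-c$, and $\psi''=h+o(1)$ uniformly on $[0,4c/h]$. Hence $\psi'(\tau)=rc$ at some $\tau=(1+r+o(1))c/h$. At this point,
$$\psi(\tau)-\psi(0)=-\tau c+\tfrac12(h+o(1))\tau^2=-\tau c\left(\frac{1-r}2+o(1)\right)\le-\rho\tau c,$$
because $r<1-2\rho$. Thus $x^+=x+\tau w$ satisfies (3.2), with $r_k=r$.

*The accelerated parameter.* We have $y=\tau(G(z)v+o(1))$ and $g^+=g(z)+o(1)$. So the denominator $y^{\mathrm T}g^+$ of (3.5) is negative by (4.2). The numerator is positive because $r\ge0$. Therefore $\theta^+=\mu$, and Lemma 1 applies with the constant
$$q=\frac{1+r}{\mu-r(1+r)}>1.$$

*The new direction.* Since $u=w/c$ and $u^+=w^+/c^+$, identity (3.4) gives
$$\frac c{c^+}\,w^+=qw+O(c).$$
Taking norms, we obtain $c/c^+=q+O(c)$, and then $w^+=w+O(c)$.

*Iteration.* Fix $\kappa\in(1/q,1)$. There are $C,\delta>0$ such that, whenever $\|x-z\|+\|w-v\|<\delta$, we have $x\in U$, the preceding conclusions hold, and
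$$c^+\le\kappa c,\qquad \|x^+-x\|+\|w^+-w\|\le Cc. \tag{4.3}$$
By (4.3), the continuous function
$$\Phi(x,w)=\|x-z\|+\|w-v\|+\frac{C}{1-\kappa}\,|g(x)^{\mathrm T}w|$$
does not increase in such a step. It vanishes at $(z,v)$. Hence $V=\{\Phi<\delta\}$ is an open neighbourhood of $(z,v)$ that the iteration never leaves. By (4.3) again, the slopes tend to zero geometrically and the step lengths are summable. □

It remains to find a tensor satisfying (4.2) for which the first step, along $-g_0$, enters $V$.

**Example 1.** Let $m\ge3$, $n\ge2$ and $N=2^{m-1}$. Denote the first two coordinates of $x$ by $\xi$ and $\zeta$. Define $\mathcal A\in\mathbb S^{[m,n]}$ by
$$\mathcal Ax^m=\zeta^m+m\left(N-\tfrac12\right)\xi^2\zeta^{m-2}-\tfrac m3(N-1)\,\xi^3\zeta^{m-3}.$$
For $m=3$ this is $\zeta^3+\frac{21}2\xi^2\zeta-3\xi^3$.

**Theorem 2.** Assume (4.1), and let $f$ be given by (2.1) with $t=0$ and the tensor of Example 1. There is a nonempty open set of starting points from each of which ACG($\mu$) has an infinite run of strong Wolfe steps with $r_0=0$ and
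$$r_k=r,\qquad\|g_k\|>\tfrac14\qquad\text{for all }k\ge1.$$
The iterates converge to a noncritical point.

*Proof.* Put $p=(0,1,0,\dots,0)^{\mathrm T}$, $v=(1,0,\dots,0)^{\mathrm T}$ and $z=p+v$. Differentiation gives $g(p+\xi v)=(\varphi_1(\xi),\varphi_2(\xi),0,\dots,0)^{\mathrm T}$, where
$$\begin{aligned}
\varphi_1(\xi)&=\xi\left[(1+\xi^2)^{m-1}-N+(N-1)(\xi-1)\right],\\
\varphi_2(\xi)&=(1+\xi^2)^{m-1}-1-(m-2)\left(N-\tfrac12\right)\xi^2+\tfrac13(m-3)(N-1)\xi^3.
\end{aligned}$$
In particular,
$$\varphi_1(1)=0,\qquad\varphi_1'(1)=mN-1,\qquad\varphi_2'(1)=1,$$
$$\varphi_2(1)=-\tfrac12(m-2)-\tfrac23(m-3)(N-1)\le-\tfrac12.$$
Since $G(z)v=(\varphi_1'(1),\varphi_2'(1),0,\dots,0)^{\mathrm T}$, conditions (4.2) hold. Let $V$ be given by Lemma 2 for $U=\{x:\|g(x)\|>1/4\}$. Also $\varphi_1<0$ on $(0,1)$, so $f(z)<f(p)$.

Take $x_0=p+\eta v$ and let $\eta\downarrow0$. Then $g_0=-2(N-1)\eta v+O(\eta^2)$, so $g_0\to0$ and $w_0\to v$.

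The function $(x,w,\tau)\mapsto g(x+\tau w)^{\mathrm T}w$ vanishes at $(p,v,1)$, where its $\tau$-derivative is $mN-1>0$. The implicit function theorem gives a continuous solution $\tau(x,w)$ near $(p,v)$, with $\tau(p,v)=1$. Put $x_1=x_0+\tau(x_0,w_0)w_0$. Then $r_0=0$ and $x_1\to z$. This step satisfies both inequalities in (3.2) strictly for small $\eta$, because
$$f(x_1)-f(x_0)\to f(z)-f(p)<0,\qquad g_0^{\mathrm T}s_0\to0.$$

Since $g_1^{\mathrm T}g_0=0$, formula (3.5) gives $\tilde\theta_1=1$, and so $\theta_1=\max\{1,\mu\}$. By Lemma 1, $d_1$ is a descent direction and
$$\theta_1\|g_0\|\,u_1=w_0-\theta_1\|g_0\|\frac{g_1}{\|g_1\|^2}\longrightarrow v.$$
Hence $(x_1,w_1)\to(z,v)$.

Fix $\eta$ so small that (3.2) holds strictly and $(x_1,w_1)\in V$. By continuity, both properties persist for all starting points near $p+\eta v$. Lemma 2 supplies the rest of the run, and its limit satisfies $\|g\|\ge1/4$. □

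**Corollary 2.** For all $m\ge3$ and $n\ge2$, the nonconvergence in Theorem 2 occurs in each of the following cases.

(i) $\mu=\mu_0$ and $2\rho+\sqrt{\mu_0}<2$. This includes every $\sigma<1/2$, where all steps can be taken exact. It also includes the values $\rho=0.1$, $\sigma=0.5$ used in [6], where any $r\in(0,1/2]$ will do.

(ii) $\sigma\le1-2\rho$ and $0<\mu<(1+\sigma)^2$.

In particular, [6, Theorem 4] is false.

*Proof.* Note that $(1+\sigma)^2-\mu_0=\frac12+2\sigma-\sigma^2>0$. In both cases, therefore,
$$\sqrt\mu-1<\min\{\sigma,1-2\rho\}.$$
If $\mu\ge1$, every $r$ slightly larger than $\sqrt\mu-1$ satisfies (4.1). If $\mu<1$, then $\rho<1/2$: in case (i) because $\rho<\sigma<1/2$, and in case (ii) because $0<\sigma\le1-2\rho$. So $r=0$ satisfies (4.1).

For $\rho=0.1$ and $\sigma=0.5$ we have $\mu_0=1$, and (4.1) holds for all $r\in(0,1/2]$. □

**Remark 2.** The proof of [6, Theorem 4] makes two invalid inferences. From sufficient descent, it infers that the cosine of the angle between $d_k$ and $-g_k$ is bounded away from zero. From $\theta_{k+1}\ge\mu_0$, it infers that $y_k^{\mathrm T}g_{k+1}$ has a positive lower bound. In the runs of Theorem 2, the cosine tends to zero and $y_k^{\mathrm T}g_{k+1}<0$ for all $k\ge1$.

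**Remark 3.** A positive stopping tolerance does not remove the failure. Replace $\mathcal A$ by $\lambda^m\mathcal A$ and $x_k$ by $\lambda x_k$, with $\lambda>0$. This multiplies $f(x_k)$ by $\lambda^{2m}$ and $g_k$ by $\lambda^{2m-1}$. It preserves (3.2), the numbers $r_k$, the value $\tilde\theta_1=1$ and the negativity of every later $\tilde\theta_k$. The scaled sequence is thus again a run of the algorithm. For large $\lambda$, all its gradient norms exceed any prescribed tolerance.

## 5. Conclusions

The ACG method of [6] is not globally convergent under the strong Wolfe conditions alone. With the lower bound $(1+\sigma)^2$ in place of $1/2+2\sigma^2$, convergence holds for all $m\ge2$ and $0<\rho<\sigma<1$ by a short argument. This constant is optimal when $\sigma\le1-2\rho$.

Our counterexample concerns steps that the algorithm permits, and it does not contradict the numerical results in [6]. We have not decided whether the unmodified method converges for all strong Wolfe steps in the remaining range $2\rho+\sqrt{1/2+2\sigma^2}\ge2$.

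## References

1. L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, In: *Computational Advances in Multi-Sensor Adaptive Processing*, 2005, 129–132.
2. L. Qi, Eigenvalues of a real supersymmetric tensor, *J. Symb. Comput.*, **40** (2005), 1302–1324.
3. T. Kolda, J. Mayo, Shifted power method for computing tensor eigenpairs, *SIAM J. Matrix Anal. Appl.*, **32** (2011), 1095–1124.
4. L. Han, An unconstrained optimization approach for finding real eigenvalues of even order symmetric tensors, *Numer. Algebra Control Optim.*, **3** (2013), 583–599.
5. G. Auchmuty, Globally and rapidly convergent algorithms for symmetric eigenproblems, *SIAM J. Matrix Anal. Appl.*, **12** (1991), 690–706.
6. M. Cao, Y. Yang, C. Li, X. Jiang, An accelerated conjugate gradient method for the Z-eigenvalues of symmetric tensors, *AIMS Math.*, **8** (2023), 15008–15023.
7. Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.
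8. Y. H. Dai, Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, *Ann. Oper. Res.*, **103** (2001), 33–47.
9. Y. H. Dai, Y. Yuan, Convergence properties of the conjugate descent method, *Adv. Math. (China)*, **25** (1996), 552–562.
10. W. W. Hager, H. Zhang, A survey of nonlinear conjugate gradient methods, *Pac. J. Optim.*, **2** (2006), 35–58.
11. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.
12. L. R. Lucambio Pérez, L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617, 2026.
13. G. Zoutendijk, Nonlinear programming, computational methods, In: *Integer and Nonlinear Programming*, Amsterdam: North-Holland, 1970, 37–86.
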